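\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eg}{\epsilon_{\mathrm g}}
\newcommand{\ep}{\epsilon_{\mathrm p}}
\newcommand{\dpr}{\delta_{\mathrm p}}
\newcommand{\GAP}{\mathcal{GAP}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\bE}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\hC}{\hat C}
\newcommand{\tU}{\tilde U}
\newcommand{\tP}{\tilde P}
\newcommand{\tO}{\tilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\iu}{\mathrm i}
\newcommand{\smin}{\mathrm{s}_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differentially Private Principal Component Analysis\\ with Optimal Sample Complexity in Nearly Linear Time}
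\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private PCA for distributions on the unit ball of $\reals^d$. The most accurate known methods draw a dense $d\times d$ noise matrix or run the exponential mechanism. Gilad-Bachrach and Gonen proposed output perturbation as a way to exploit sparse data, but their sample bounds require an eigengap and grow as $d^{3/2}$ under pure privacy.

We show that speed need not cost any samples. Our algorithm computes $k$ private components of an input of size $N$, counting only nonzero entries, in expected time $\tO(kN+dk^2)$. This bound does not depend on the eigengap, the accuracy or the privacy parameters. The algorithm covers both pure and approximate privacy, needs no eigengap, and benefits from one when it exists. A matching lower bound shows that its sample complexity is optimal up to an absolute constant. The main step is an exact simulation of input perturbation in which almost all of the work is done by a non-private stochastic solver.
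\end{abstract}

\section{Introduction}

\emph{Differential privacy} \cite{DR14} limits how much the distribution of an algorithm's output may depend on any one record. It has two costs: a private algorithm may need more data than a non-private one, and it may need more computation. For many tasks the first cost is well understood, but the algorithms that minimize it are slow.

\emph{Principal component analysis} (PCA) is such a task. Non-private solvers work directly with the sparse data points and never store a $d\times d$ matrix. The most accurate private methods do store one, and under pure privacy they also call an expensive sampler. Gilad-Bachrach and Gonen \cite{GG17} addressed this by perturbing the output of a non-private solver. For one component and eigengap $\GAP>0$, their main theorems give the sample bounds
\begin{equation}\label{eq:old}
\tO\Big(\frac{\sqrt d}{\GAP\,\ep\,\eg}\Big)\ \ \text{(approximate privacy)},\qquad
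\tO\Big(\frac{d^{3/2}}{\GAP\,\ep\,\eg}\Big)\ \ \text{(pure privacy)},
\end{equation}
where $\ep$ is the privacy parameter and $\eg$ is the excess risk.

Our contribution is a single algorithm that has optimal sample complexity and runs in nearly linear time. For every rank $k$, it costs as much as polylogarithmically many steps of non-private subspace iteration. Its output is exactly a post-processing of a noisy covariance matrix, yet it almost never forms the covariance or the noise.

\subsection{Problem Definition}

We use the setting of \cite{GG17}. Let $\cD$ be a distribution on the unit ball of $\reals^d$, let $C=\bE_{x\sim\cD}[xx^\top]$, and let $1\le k<d$. The goal is to minimize
\[
F(U)=-\tr(UU^\top C)\quad\text{over}\quad \cU=\{U\in\reals^{d\times k}:U^\top U=I_k\}.
\]
Eigenvalues are listed in decreasing order, and $\GAP(\cD)=\lambda_k(C)-\lambda_{k+1}(C)$. Since $\tr C\le1$, this gap lies in $[0,1/k]$. An algorithm receives a public parameter $n$ and a sample $S$, and returns $\tU\in\cU$. We write $\hC=\frac1n\sum_{x\in S}xx^\top$. For $\eg,\ep\in(0,1)$ and $\dpr\in[0,1)$ there are two requirements.

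\medskip\noindent\textbf{$\eg$-accuracy:} if $S\sim\cD^n$, then $F(\tU)\le\min_{\cU}F+\eg$ with probability at least $9/10$.

\medskip\noindent\textbf{$(\ep,\dpr)$-differential privacy:} let $S,S'$ be any samples from the unit ball, of any size, that differ by adding, removing or replacing one point. Then for every measurable set $\mathcal O$,
\[
\Pr[\tU(S)\in\mathcal O]\le e^{\ep}\Pr[\tU(S')\in\mathcal O]+\dpr .
\]
Privacy is \emph{pure} if $\dpr=0$.

\medskip
The sample complexity is the least value of $n$ from which on both requirements hold. Running times refer to $|S|=n$, and the input size is $N=n+\sum_{x\in S}\nnz(x)$, where $\nnz$ counts nonzero entries. We work with exact real numbers: arithmetic, elementary functions, rounding, and uniform or Gaussian draws have unit cost. For matrices, $\|\cdot\|$ is the spectral norm and $\ip{\cdot}{\cdot}$ is the Frobenius inner product. The symbols $O$, $\Omega$ and $\Theta$ hide only absolute constants, while $\tO$ also hides logarithmic factors.

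\section{Algorithms and Main Result}

The algorithm works with the matrix $A=\hC+E$, where the noise $E$ is one of
\begin{equation}\label{eq:noise}
E_{\texttt{APPROX}}=\frac{\sqrt{\ln(2/\dpr)}}{n\ep}\,(G+G^\top),\qquad
E_{\texttt{PURE}}=\frac{1}{n\ep}\,(G_1G_1^\top-G_2G_2^\top).
\end{equation}
Here $G\in\reals^{d\times d}$ and $G_1,G_2\in\reals^{d\times(d+1)}$ have independent standard Gaussian entries. These matrices are not drawn in advance. Their products with vectors are sampled on demand, as in Lemma~\ref{lem:lazy}. Put $D=\sqrt{d\ln(2/\dpr)}$ in the approximate case and $D=d$ in the pure case, and let
\begin{equation}\label{eq:params}
\tau=\max\Big\{\frac{200D}{n\ep},\ \frac1{\sqrt{kn}}\Big\},\qquad q=\lceil25\ln(nd)\rceil,\qquad h=e^{-20q}.
\end{equation}

It will suffice to resolve the spectrum of $A$ at scale $\tau$. We locate $\lambda_k(A)$ by bisection, and then apply a rational filter that amplifies the eigenvalues above it and damps those below it. The filter is built from
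\[
\phi(t)=\frac{(t+1)^2+1}{(t-1)^2+1}\qquad\text{and the scales}\qquad B_a=\{a,2a,4a,\dots\}\cap(0,2].
\]
One step of the filter applies $\phi$ and rounds each coordinate at random:
\begin{equation}\label{eq:step}
\textsc{Step}(v,\sigma,b)=h\Big\lfloor \frac1h\,\phi\Big(\frac{A-\sigma I}{b}\Big)v+u\Big\rfloor,\qquad u\ \text{a fresh uniform point of }[0,1)^d .
\end{equation}
Algorithm~\ref{alg:main} gives the resulting method.

\begin{algorithm}[ht]
\caption{Private PCA by implicit input perturbation}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Parameters:} $n,k,\ep,\dpr$, and a flag \texttt{PURE} that selects the noise in \eqref{eq:noise}
\STATE \textbf{Input:} a sample $S$
\STATE If $\tau>1/k$, return the first $k$ coordinate vectors
\STATE Draw a standard Gaussian $\Psi\in\reals^{d\times k}$, and set $\sigma_-=0$, $\sigma_+=1/k$
\WHILE{$\sigma_+-\sigma_->\tau$}
\STATE Set $\sigma=(\sigma_-+\sigma_+)/2$ and $Y=\textsc{Filter}(\sigma,\tau)$
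\STATE If $Y^\top Y\succ I_k$, set $\sigma_-=\sigma$; otherwise set $\sigma_+=\sigma$
\ENDWHILE
\STATE Return the orthonormal factor $\tU\in\cU$ in the QR decomposition of $\textsc{Filter}(\sigma_-,12\tau)$
\STATE \rule{0pt}{3ex}$\textsc{Filter}(\sigma,a)$: start from $Y=\Psi$. Repeat $q$ times: for each $b\in B_a$, replace every column $v$ of $Y$ by $\textsc{Step}(v,\sigma,b)$. Return $Y$.
\end{algorithmic}
\end{algorithm}

The difficulty is to evaluate \eqref{eq:step}, which requires solving a shifted linear system in $A$. Standard iterations that use only products with $A$ take a number of passes polynomial in $1/\tau$. A stochastic solver is faster, but it reads individual records, so its errors may reveal them. Under pure privacy even tiny or rare errors matter. Algorithm~\ref{alg:step} therefore runs a stochastic solver and then uses the residual to certify that the rounded answer is exactly right. In the rare event that this test fails, it solves the system directly.

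\begin{algorithm}[ht]
\caption{Exact evaluation of $\textsc{Step}(v,\sigma,b)$}\label{alg:step}
\begin{algorithmic}
\STATE Write $z=\sigma+b+\iu b=re^{\iu\theta}$ with $r>0$ and $0<\theta<\pi$
\STATE Set $s=\sin(\theta/2)$, $\omega=\iu e^{-\iu\theta/2}$, $\eta=s/100$, $T=\lceil10^4/(rs^2)\rceil$ and $y=0$
\FOR{$60q$ rounds}
\STATE Set $w=v-(A-zI)y$ and $p_0=0$, and draw $t'$ uniformly from $\{0,\dots,T-1\}$
\STATE For $t=0,\dots,t'-1$, draw $x$ uniformly from $S$ ($x=0$ if $S$ is empty) and set
\STATE \qquad $p_{t+1}=p_t-\eta\omega\big((xx^\top-zI)p_t-w\big)$
\STATE Replace $y$ by $y+p_{t'}$
\ENDFOR
\STATE Set $\varrho=\|v-(A-zI)y\|$ and $v'=v+4b\re((1-\iu)y)$, and draw $u$ uniformly from $[0,1)^d$
\IF{some coordinate of $v'/h+u$ is within $6\varrho/h$ of an integer}
\STATE \emph{Fallback:} form $A$ using $d$ products, set $y=(A-zI)^{-1}v$, and recompute $v'$
\ENDIF
\STATE Return $h\lfloor v'/h+u\rfloor$
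\end{algorithmic}
\end{algorithm}

In the next two theorems, $g=\max\{\GAP(\cD),\,\eg/k\}$. The algorithm knows neither $\GAP(\cD)$ nor $\eg$.

\begin{theorem}[Main theorem: approximate case]\label{thm:approx}
With $\texttt{PURE}=\texttt{FALSE}$ and $\dpr>0$, Algorithm~\ref{alg:main} is $(\ep,\dpr)$-differentially private and has sample complexity
\[
O\bigg(\frac1{g\,\eg}+\frac{\sqrt{kd\ln(2/\dpr)}}{\ep\sqrt{g\,\eg}}\bigg).
\]
On every sample of size $n$, its expected running time is $O\big(kN\log^4(nd)+dk^2\log^8(nd)\big)$.
\end{theorem}

\begin{theorem}[Main theorem: pure case]\label{thm:pure}
With $\texttt{PURE}=\texttt{TRUE}$, Algorithm~\ref{alg:main} is $(\ep,0)$-differentially private and has sample complexity
\[
O\bigg(\frac1{g\,\eg}+\frac{d\sqrt k}{\ep\sqrt{g\,\eg}}\bigg).
\]
On every sample of size $n$, its expected running time is $O\big(kN\log^4(nd)+dk^2\log^8(nd)\big)$.
\end{theorem}

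For $k=1$, the privacy terms are smaller than \eqref{eq:old} by a factor of at least $(\GAP\,\eg)^{-1/2}$, and by a further $\sqrt d$ in the pure case. The first term is needed even without privacy. In fact neither term can be improved, whatever the running time.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $k\le d/2$, $0\le\gamma\le1/(4k)$, $\eg\le c$ and $0\le\dpr\le(\ep/d)^2$, and put $g=\max\{\gamma,\eg/k\}$. If an $(\ep,\dpr)$-differentially private algorithm is $\eg$-accurate with $n$ samples for every $\cD$ with $\GAP(\cD)\ge\gamma$, then
\[
n\ge c\bigg(\frac1{g\,\eg}+\frac{\sqrt{kd\,\min\{d,\ln(1/\dpr)\}}}{\ep\sqrt{g\,\eg}}\bigg).
\]
\end{theorem}

\section{Related Work}

Input perturbation goes back to \cite{BDMN05}. Dwork et al.\ \cite{DTTZ14} analyzed Gaussian noise. For pure privacy, d'Orsi and Novikov \cite{DN25} showed that the $K$-norm mechanism for the nuclear norm has spectral error $O(d/(n\ep))$, which is optimal for covariance release \cite{DNM26}. The sample bounds of Theorems~\ref{thm:approx} and~\ref{thm:pure}, without the running time, follow from these mechanisms by a standard perturbation argument. Both mechanisms draw a dense matrix, and the second is only shown to run in polynomial time. What is new in our main theorems is that these sample bounds are attained in nearly linear time. For example, take $k$, $\eg$ and $\ep$ constant, and points with $O(1)$ nonzero entries. We then need $\tO(d)$ time for pure privacy, while the dense noise alone takes $\Omega(d^2)$.

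The exponential mechanism also gives pure privacy \cite{CSS12,KT13,LMV21}. Polynomial-time samplers are known \cite{KT13,LMV21,GLLR21}, and they work with the explicit covariance matrix. The question of faster methods was raised in \cite{KT13} and motivated \cite{GG17}. We know of no earlier purely private algorithm with optimal sample complexity and nearly linear running time, even for $k=1$.

Iterative methods add fresh noise at every step. The noisy power method \cite{HP14} exploits sparsity, but its number of passes grows polynomially in the inverse relative gap, and its noise grows with the number of passes. Recent work obtains approximate privacy with guarantees adapted to sub-Gaussian data \cite{LKJO22,DS26,GKTY26,EN26} or to incoherent data \cite{LNEN26}. Those guarantees use additional structure and are not comparable with ours.

Our tools have the following origins. A single Wishart matrix was proposed as noise in \cite{JXZ16}. It cannot give pure privacy, because the support of the output depends on the data, although with enough degrees of freedom it gives approximate privacy \cite{She15}. We use a difference of two, just as a Laplace variable is a difference of two exponentials. Sampling Gaussian matrices on demand is the conditioning technique of \cite{Bol14}, used for simulation by Lu \cite{Lu21}. Our filter is a variant of Newman's rational approximation \cite{New64}. Our solver is a form of SVRG \cite{JZ13}, which was applied to shifted systems for PCA in \cite{GHJ16} and to monotone operators in \cite{PB16}. The closest non-private work is that of Jin and Sidford \cite{JS19}, who combine rational approximation with asymmetric SVRG for principal component projection. Random rounding as a way to make an approximate computation canonical appears in \cite{SZ99,ILPS22}.

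Lower bounds for private PCA of bounded data appear in \cite{CSS12,KT13,DTTZ14}. Theorem~\ref{thm:lower} gives the joint dependence on all parameters with no logarithmic loss. Its proof combines fingerprinting \cite{BUV14,DSSUV15} with the group privacy idea of Steinke and Ullman \cite{SU16}. Like \cite{DNM26}, it hides the hard instance in an off-diagonal block of the covariance.

\section{Analysis}

We first prove privacy, and then study the filter, the running time and the accuracy. The lower bound comes last. When $\tau>1/k$ the output is constant, so the lemmas about the algorithm assume $\tau\le1/k$. Since $1/\tau\le\sqrt{nd}$, there are at most $q$ calls to \textsc{Filter}, and $|B_a|\le q$ in each of them. Hence there are at most $kq^3$ calls to \textsc{Step}. All of them have $0\le\sigma\le1/k$ and $\tau\le b\le2$.

\subsection{Implicit Noise and Privacy}

\begin{lemma}\label{lem:noise}
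Releasing $A$ is $(\ep,\dpr)$-differentially private with $E_{\texttt{APPROX}}$, and $(\ep,0)$-differentially private with $E_{\texttt{PURE}}$. In both cases $\|E\|\le\tau/8$ with probability at least $1-2e^{-3d}$.
\end{lemma}
\begin{proof}
For neighboring samples, the matrices $M=n\hC$ and $M'=n\hC'$ satisfy $M=M'+xx^\top-x'x'^\top$, where $x,x'$ lie in the unit ball and may be zero. In particular $\|M-M'\|_F\le\sqrt2$.

Adding Gaussian noise of standard deviation greater than $\Delta\sqrt{2\ln(1.25/\dpr)}/\ep$ to each coordinate of a statistic with $\ell_2$-sensitivity $\Delta$ is $(\ep,\dpr)$-private \cite[Theorem A.1]{DR14}. Thus $M+2\ep^{-1}\sqrt{\ln(2/\dpr)}\,G$ is private. Its symmetric part is $nA$.

In the pure case let $W_j=G_jG_j^\top/\ep$. A standard Wishart matrix with $m\ge d$ degrees of freedom has density proportional to $\det(W)^{(m-d-1)/2}e^{-\tr W/2}$ on $\{W\succ0\}$ \cite[Theorem 3.2.1]{Mui82}. Here $m=d+1$, so $W_j$ has density proportional to $e^{-\ep\tr W/2}\,\mathbf 1[W\succ0]$. With the same normalization, $W_1+xx^\top$ has density
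\[
e^{\ep\|x\|^2/2}\,e^{-\ep\tr W/2}\,\mathbf 1[W\succ xx^\top]\ \le\ e^{\ep/2}\,e^{-\ep\tr W/2}\,\mathbf 1[W\succ0].
\]
Hence the density of the pair $(W_1+xx^\top,W_2+x'x'^\top)$ is at most $e^{\ep}$ times that of $(W_1,W_2)$. Pure privacy follows from the identity
\[
M+W_1-W_2=M'+(W_1+xx^\top)-(W_2+x'x'^\top).
\]

Finally, a standard Gaussian $d\times d'$ matrix has norm above $\sqrt d+\sqrt{d'}+t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS01}. Take $t=\sqrt{6d}$ and recall that $d\ge2$. With the stated probability, the Gaussian matrices in use have norm at most $5\sqrt d$. Then $\|E\|\le25D/(n\ep)\le\tau/8$.
\end{proof}

The next lemma is standard (see \cite{Bol14,Lu21}).

\begin{lemma}\label{lem:lazy}
Let $G$ be a standard Gaussian $d\times d'$ matrix with $d'\le d+1$. Any adaptive sequence of products with $G$ and $G^\top$ can be answered with exactly the right joint distribution, using $O(d\min\{j,d\})$ time for the $j$-th product.
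\end{lemma}
\begin{proof}
Keep orthonormal bases for the span $V$ of the past queries to $G$ and the span $W$ of the past queries to $G^\top$. Let $\Pi_V^\perp$ and $\Pi_W^\perp$ project onto their orthogonal complements. Keep also a matrix $K$, initially zero, as a list of rank-one terms. The invariant is that, given the past, $G$ has the law of $K+\Pi_W^\perp G'\Pi_V^\perp$ with $G'$ standard Gaussian.

Consider a query $Gv$. If $v\in V$, answer $Kv$. Otherwise let $\bar v$ be the unit vector along $\Pi_V^\perp v$, and let $V'=V+\reals\bar v$. Then
\[
G'\Pi_V^\perp=(G'\bar v)\bar v^\top+G'\Pi_{V'}^\perp .
\]
The two summands are independent, and the second annihilates $v$. So we draw $G'\bar v\sim\mathcal N(0,I_d)$, add $(\Pi_W^\perp G'\bar v)\bar v^\top$ to $K$, replace $V$ by $V'$, and answer $Kv$. This preserves the invariant. Queries to $G^\top$ are symmetric. After $j$ queries we store $O(\min\{j,d\})$ vectors, which gives the time bound.
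\end{proof}

A product of $E$ with a real or complex vector takes $O(1)$ such queries. We may therefore analyze the algorithm as if $E$ had been drawn at the start.

\begin{lemma}\label{lem:exact}
Whatever vector $y$ its loop produces, Algorithm~\ref{alg:step} returns exactly the value \eqref{eq:step}.
\end{lemma}
\begin{proof}
For real $\lambda$ we have
\[
\phi\Big(\frac{\lambda-\sigma}b\Big)=1+\frac{4b(\lambda-\sigma)}{(\lambda-\sigma-b)^2+b^2}=1+4b\re\frac{1-\iu}{\lambda-z}.
\]
Let $y_\star=(A-zI)^{-1}v$ and $v_\star=\phi((A-\sigma I)/b)v$. As $A$ and $v$ are real, $v_\star=v+4b\re((1-\iu)y_\star)$. This settles the case where the fallback is used. Since $A$ is symmetric, $\|(A-zI)^{-1}\|\le1/b$, so $\|y-y_\star\|\le\varrho/b$ and $\|v'-v_\star\|\le6\varrho$. If the fallback is not used, then $v'/h+u$ and $v_\star/h+u$ have the same integer parts.
\end{proof}

\begin{corollary}[Differential privacy]\label{cor:privacy}
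Algorithm~\ref{alg:main} satisfies the privacy claims of Theorems~\ref{thm:approx} and~\ref{thm:pure}.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:exact}, the output is a function of $A$, $\Psi$ and the shifts $u$. The last two are independent of $S$ and $E$. Apply Lemma~\ref{lem:noise} and closure under post-processing.
\end{proof}

\subsection{The Rational Filter}

For a width $a\ge\tau$, let $f(t)=\prod_{b\in B_a}\phi(t/b)$.

\begin{lemma}\label{lem:filter}
The function $f$ is positive and has the following properties.
\begin{enumerate}
\item We have $f(-t)=1/f(t)$. Moreover, $f(t)\ge5$ for $a\le t\le2$, and $f(t)\le2$ for $t\le a/6$.
\item $\textsc{Filter}(\sigma,a)$ returns $f(A-\sigma I)^q\Psi+Z$ with $\|Z\|\le5^{-q}$. Every vector that it passes to \textsc{Step} has norm at most $e^{12q}\|\Psi\|_F+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Direct calculation gives $\phi(-t)=1/\phi(t)$, $\phi(2/t)=\phi(t)$ and $|(\ln\phi)'|\le2$. Consequently
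\begin{equation}\label{eq:logphi}
|\ln\phi(t)|\le\min\{2|t|,\,4/|t|\}.
\end{equation}
Also $\phi\ge1$ on $[0,\infty)$, and $\phi(t)-5$ has the sign of $(t-1)(2-t)$. If $a\le t\le2$, then some $b\in B_a$ has $t/b\in[1,2]$, so $f(t)\ge5$. If $0\le t\le a/6$, then $\ln f(t)\le4t/a\le2/3<\ln2$. If $t<0$, then $f(t)\le1$. This proves the first part.

For the second part, sum \eqref{eq:logphi} over the scales, splitting at $|t|/b=\sqrt2$. The two geometric series give $\sum_b|\ln\phi(t/b)|\le8\sqrt2<12$ for every real $t$. Thus any product of consecutive matrix factors in \textsc{Filter} has norm at most $e^{12q}$. Each column undergoes at most $q^2$ roundings, each with an error of norm at most $h\sqrt d$. At every stage, the accumulated error therefore has Frobenius norm at most $\sqrt{kd}\,q^2he^{12q}\le dq^2e^{-8q}\le5^{-q}$. Both claims follow.
\end{proof}

\subsection{Nearly Linear Running Time}

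Two features make the solver fast. First, the inner loop ignores $E$, so a round needs only one product with the noise. This works because $z$ is at distance at least $8\|E\|$ from the real line. Second, the phase $\omega$ makes the length of a round $O(1/(k\tau^2))$, which is $O(n)$ by the choice of $\tau$.

\begin{lemma}\label{lem:solver}
Let $|S|=n$. Apart from its product with $E$, a round of Algorithm~\ref{alg:step} takes expected time $O(N+d)$. For fixed $v$ and fixed $E$ with $\|E\|\le\tau/8$, we have $\bE\varrho\le14\,\tau^{-3/2}e^{-41q}\|v\|$.
\end{lemma}
\begin{proof}
We have $\tau\le r\le\sigma+\sqrt2\,b\le4$ and $b=r\sin\theta\le2rs$. Using $\sigma\le1/k$, $b\ge\tau$ and $k\tau\le1$, we get
\[
\frac1{rs^2}\le\frac{4r}{b^2}\le\frac4{k\tau^2}+\frac{4\sqrt2}{\tau}\le\frac{10}{k\tau^2}\le10n .
\]
So $T=O(n)$. Let $\alpha=1+\eta\omega z$, which is nonzero. Store the iterate as $p_t=\alpha^t\tilde p_t+\beta_tw$, with the updates
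\[
\beta_{t+1}=\alpha\beta_t+\eta\omega,\qquad \tilde p_{t+1}=\tilde p_t-\alpha^{-t-1}\eta\omega\,(x^\top p_t)\,x .
\]
An update takes time $O(1+\nnz(x))$, whose mean is $O(N/n)$. Computing $\hC y$ takes time $O(N+d)$. This proves the first claim.

For the second claim, let $H=\hC+rI$ and $\|\zeta\|_H^2=\zeta^*H\zeta$, where $*$ is the conjugate transpose. Since $\re\omega=s$ and $\re(-\omega z)=rs$,
\begin{equation}\label{eq:phase}
\re\big(\omega(\lambda-z)\big)=s(\lambda+r)\qquad\text{for all real }\lambda .
\end{equation}
Fix a round. Put $p=(\hC-zI)^{-1}w$ and $\zeta_t=p_t-p$. Then $\zeta_{t+1}=\zeta_t-\eta\omega\chi_t$, where
\[
\chi_t=xx^\top\zeta_t-z\zeta_t+(xx^\top-\hC)p .
\]
Given $\zeta_t$, the mean of $\chi_t$ is $(\hC-zI)\zeta_t$. As $\|x\|\le1$ and $r\le4$, its second moment satisfies
\[
\bE\|\chi_t\|^2\le3\big(\zeta_t^*\hC\zeta_t+r^2\|\zeta_t\|^2+p^*\hC p\big)\le12\|\zeta_t\|_H^2+3\|p\|_H^2 .
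\]
By \eqref{eq:phase}, the mean of $\re(\omega\zeta_t^*\chi_t)$ is $s\|\zeta_t\|_H^2$. Expanding the square and using $12\eta\le s$ gives
\[
\bE\|\zeta_{t+1}\|^2\le\bE\|\zeta_t\|^2-\eta s\,\bE\|\zeta_t\|_H^2+3\eta^2\|p\|_H^2 .
\]
Sum over $t<T$ and use $\|\zeta_0\|^2\le\|p\|_H^2/r$. Since $t'$ is uniform,
\begin{equation}\label{eq:round}
\bE\|p_{t'}-p\|_H^2\le\Big(\frac{100}{rs^2T}+\frac3{100}\Big)\|p\|_H^2\le\frac{\|p\|_H^2}{25}.
\end{equation}

We now account for the noise. Let $y_\star=(A-zI)^{-1}v$, and let $\zeta=y_\star-y$ at the start of the round. Then $w=(A-zI)\zeta$, so $p-\zeta=(\hC-zI)^{-1}E\zeta$. By \eqref{eq:phase}, $|\lambda-z|\ge s(\lambda+r)$ for every eigenvalue $\lambda\ge0$ of $\hC$. Hence
\[
\|p-\zeta\|_H\le\frac{\|E\zeta\|}{s\sqrt r}\le\frac{\|E\|}{rs}\|\zeta\|_H\le\frac14\|\zeta\|_H .
\]
Together with \eqref{eq:round}, this gives $\bE\|\zeta-p_{t'}\|_H\le(\frac14+\frac15\cdot\frac54)\|\zeta\|_H=\frac12\|\zeta\|_H$. After all the rounds, $\bE\|y_\star-y\|_H\le2^{-60q}\|y_\star\|_H\le e^{-41q}\|y_\star\|_H$. The claim follows from $\tau I\preceq H\preceq5I$, $\|A-zI\|\le6$ and $\|y_\star\|\le\|v\|/\tau$.
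\end{proof}

\begin{corollary}[Running time]\label{cor:time}
On every sample of size $n$, Algorithm~\ref{alg:main} takes expected time $O(kNq^4+dk^2q^8)$.
\end{corollary}
\begin{proof}
Fix $E$ with $\|E\|\le\tau/8$. The shift $u$ is independent of $y$, so a call to \textsc{Step} falls back with probability at most $12d\,\bE\varrho/h$. Lemma~\ref{lem:filter} gives $\bE\|v\|\le2de^{12q}$. By Lemma~\ref{lem:solver}, the probability that any call falls back is at most
\[
kq^3\cdot336\,d^2\tau^{-3/2}e^{-9q}\le(nd)^{13}q^3e^{-9q}\le d^{-3}.
\]
By Lemma~\ref{lem:noise}, the unconditional probability of a fallback is $O(d^{-3})$.

There are $O(kq^4)$ rounds. Apart from the products with $E$, they take expected time $O(kq^4(N+d))$. The tests $Y^\top Y\succ I_k$ and the QR decomposition take time $O(qdk^2)$. If there is no fallback, there are $O(kq^4)$ products with $E$, and by Lemma~\ref{lem:lazy} they cost $O(dk^2q^8)$ in total. Otherwise, all the products and direct solves cost at most $O(kq^4d(N+d^2))$. This case adds $O(kq^4N)$ to the expectation.
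\end{proof}

\subsection{Optimal Accuracy with or without an Eigengap}

We show that the output almost exactly solves PCA for a matrix close to $A$. This avoids any assumption on the eigengap of $A$ or of $\hC$.

\begin{lemma}\label{lem:backward}
Fix $S$ of size $n$ and $E$ with $\|E\|\le\tau/8$. With probability at least $0.98$, there is a symmetric $A'$ with $\|A'-A\|\le12\tau$ and
\[
\tr(\tU^\top A'\tU)\ge\max_{U\in\cU}\tr(U^\top A'U)-\tau^2 .
\]
\end{lemma}
\begin{proof}
Work in an eigenbasis of $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We have $-\tau\le\lambda_k\le1/k+\tau$, and $|\lambda_i-\sigma|\le2$ for all $i$ and all $\sigma\in[0,1/k]$. In this basis $\Psi$ is still standard Gaussian. Let $\Psi_1$ be its top $k\times k$ block, and let $L=100d^2$.

By Markov's inequality, $\|\Psi\|_F\le L$ with probability at least $0.99$. The norm of a row of $\Psi_1^{-1}$ is the reciprocal of the distance from a column of $\Psi_1$ to the span of the other columns. This distance is distributed as $|\mathcal N(0,1)|$. By a union bound, all rows have norm at most $100k$ with probability at least $0.99$. So assume $\|\Psi\|\le L$ and $\|\Psi_1^{-1}\|\le L$. Put $\xi=4L^2(2/5)^q$. As $4L^2\le(nd)^{20}$ and $(2/5)^q\le(nd)^{-22}$, we have $\xi\le(nd)^{-2}$ and $2d\xi^2\le\tau^2$.

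Consider a bisection step, and let $\smin(Y)$ be the $k$-th singular value of $Y$. We use Lemma~\ref{lem:filter} throughout. If $\lambda_k\ge\sigma+\tau$, the top $k$ rows give $\smin(Y)\ge5^q/L-5^{-q}>1$. If $\lambda_k\le\sigma-\tau$, then $Y$ is within $5^{-q}(L+1)<1$ of a matrix of rank at most $k-1$, so $\smin(Y)<1$. The loop therefore maintains $\sigma_--\tau\le\lambda_k\le\sigma_++\tau$.

In the final call, $\sigma=\sigma_-$ and $a=12\tau$, so $|\lambda_k-\sigma|\le a/6$. The numbers $f_i=f(\lambda_i-\sigma)$ thus satisfy $f_i\ge1/2$ for $i\le k$ and $f_i\le2$ for $i\ge k$. In particular, the matrix $Y$ returned by this call has
\[
\smin(Y)\ge2^{-q}/L-5^{-q}\ge2^{-q}/(2L).
\]
Let $\pi_i=\|\tU^\top e_i\|^2$. We bound $\pi_i$ for the eigenvalues that are far from $\sigma$.
\begin{itemize}
\item If $\lambda_i\le\sigma-a$, the $i$-th row of $Y$ has norm at most $2L\cdot5^{-q}$. Dividing by $\smin(Y)$ gives $\pi_i\le\xi^2$.
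\item If $\lambda_i\ge\sigma+a$, then $i<k$. The vector $w=f_i^{-q}\Psi_1^{-1}e_i$ satisfies $\|Yw-e_i\|\le(2^qL+1)L\,5^{-q}\le\xi$. Since $Yw$ is in the range of $\tU$, we get $1-\pi_i\le\xi^2$.
\end{itemize}
Obtain $A'$ from $A$ by moving every eigenvalue in $(\sigma-a,\sigma+a)$ to $\sigma$, and call the resulting eigenvalues $\lambda_i'$. Every $U\in\cU$ satisfies $\tr(U^\top A'U)\le k\sigma+\sum_i\max\{\lambda_i'-\sigma,0\}$. The value at $\tU$ is $k\sigma+\sum_i(\lambda_i'-\sigma)\pi_i$, which is within $2d\xi^2\le\tau^2$ of this bound.
\end{proof}

We also need the standard curvature inequality for PCA (see \cite{VL13}).

\begin{lemma}\label{lem:curv}
Let $M$ be symmetric, let $P$ project onto $k$ leading eigenvectors of $M$, and let $P'$ be any orthogonal projector of rank $k$. Then $\ip{M}{P-P'}\ge\frac12(\lambda_k(M)-\lambda_{k+1}(M))\|P-P'\|_F^2$.
\end{lemma}
\begin{proof}
Let $\pi_i\in[0,1]$ be the diagonal entries of $P'$ in the eigenbasis. The left side equals $\sum_{i\le k}\lambda_i(M)(1-\pi_i)-\sum_{i>k}\lambda_i(M)\pi_i$. Now use $\sum_{i\le k}(1-\pi_i)=\sum_{i>k}\pi_i=\frac12\|P-P'\|_F^2$.
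\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:approx} and~\ref{thm:pure}]
Corollaries~\ref{cor:privacy} and~\ref{cor:time} give the privacy and the running time. Let $\gamma=\GAP(\cD)$ and $\cE=F(\tU)-\min_\cU F$. We claim that with probability at least $9/10$,
\begin{equation}\label{eq:risk}
\cE\le\min\{43k\tau,\ 1700\,k\tau^2/\gamma\},
\end{equation}
where the second term is infinite if $\gamma=0$. For $\tau>1/k$ this holds because $\cE\le1$ and $\gamma\le1/k$.

Let $\tau\le1/k$. Since $\bE\|\hC-C\|_F^2\le1/n$, we have $\|\hC-C\|_F\le10/\sqrt n\le10\sqrt k\,\tau$ with probability at least $0.99$. This event and those of Lemmas~\ref{lem:noise} and~\ref{lem:backward} hold together with probability above $9/10$. On them, $\|A'-\hC\|\le13\tau$. Let $P$ project onto $k$ leading eigenvectors of $C$, and let $\tP=\tU\tU^\top$. As $\tP-P$ has rank at most $2k$,
\[
\cE=\ip{C}{P-\tP}\le\tau^2+\ip{\hC-C}{\tP-P}+\ip{A'-\hC}{\tP-P}\le\tau^2+29\sqrt k\,\tau\|\tP-P\|_F .
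\]
The bound $\|\tP-P\|_F\le\sqrt{2k}$ gives the first half of \eqref{eq:risk}. If $\gamma>0$, Lemma~\ref{lem:curv} gives $\|\tP-P\|_F\le\sqrt{2\cE/\gamma}$. Then $\cE\le\tau^2+\cE/2+841k\tau^2/\gamma$, which gives the second half.

By \eqref{eq:risk}, $\cE\le\eg$ whenever $\tau\le\sqrt{g\eg/k}/43$. By \eqref{eq:params}, this holds once $n$ exceeds a constant multiple of $1/(g\eg)+D\sqrt k/(\ep\sqrt{g\eg})$.
\end{proof}

\subsection{A Matching Lower Bound}

Fix an algorithm as in Theorem~\ref{thm:lower}, and write $\tP=\tU\tU^\top$ for its output. Let $\kappa$ be a large absolute constant, and put
\[
\Gamma=\max\{2\gamma,\ \kappa^4\eg/k\},\qquad\rho=\kappa\sqrt{\Gamma\eg/k},\qquad\Lambda=\min\{d,\ln(1/\dpr)\}.
\]
Taking $c\le1/(2\kappa^4)$, we have $\Gamma\le1/(2k)$ and $\rho\le\Gamma/\kappa$. In both constructions below, any unassigned probability is placed at the origin, and $P$ projects onto the $k$ leading eigenvectors of $C$. The first construction is an instance of Assouad's method.

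\begin{lemma}\label{lem:assouad}
We have $n=\Omega(1/(k\rho^2))$ and $n=\Omega(1/(\ep\rho))$.
\end{lemma}
\begin{proof}
Let $\beta\in\{\pm1\}^k$. For each $i\le k$, give mass $\Gamma$ to $e_i$ and mass $\frac1{4k}\pm\beta_i\rho$ to $(e_i\pm e_{k+i})/\sqrt2$. The nonzero part of $C$ consists of the $k$ blocks
\[
\begin{pmatrix}\Gamma+\frac1{4k}&\beta_i\rho\\ \beta_i\rho&\frac1{4k}\end{pmatrix}.
\]
So the eigengap is $\Gamma'=\sqrt{\Gamma^2+4\rho^2}\in[\Gamma,2\Gamma]$, and $P_{k+i,i}=\beta_i\rho/\Gamma'$. Estimate $\beta_i$ by the sign of $\tP_{k+i,i}$. By Lemma~\ref{lem:curv}, an accurate output makes at most $2\eg\Gamma'/\rho^2\le4k/\kappa^2\le k/10$ mistakes. The expected number of mistakes is thus at most $k/5$ for every $\beta$. Averaging over $\beta$ and $i$, we find two sign vectors that differ in one place and whose output laws are at total variation distance at least $3/5$.

The two data distributions differ by $2\rho$ on two atoms, each of mass at least $1/(8k)$. Their $\chi^2$ divergence, and hence their KL divergence, is at most $64k\rho^2$. Pinsker's inequality gives $3/5\le\sqrt{32nk\rho^2}$, which is the first claim. The two samples can also be coupled to differ in $2\rho n$ points on average. Replacing one point moves the output law by at most $e^{\ep}-1+\dpr\le3\ep$ in total variation. So $3/5\le6\ep\rho n$.
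\end{proof}

\begin{lemma}\label{lem:finger}
If $d$ exceeds a suitable absolute constant, then $n=\Omega(\sqrt{d\Lambda}/(\ep\rho))$.
\end{lemma}
\begin{proof}
Let $m=d-k$ and $\ell=\lceil\sqrt{d/\Lambda}\,\rceil\le2\sqrt{d/\Lambda}$. Independently for each $i\le k$, draw $\mu_i$ uniformly from $[-1,1]^m$. Then draw independent $y_{i1},\dots,y_{i\ell}\in\{\pm1\}^m$, each with independent coordinates and mean $\mu_i$. The data distribution gives mass $\Gamma$ to each $(e_i,0)\in\reals^k\times\reals^m$, and mass $\rho/\ell$ to each atom $(e_i,y_{ij}/\sqrt m)/\sqrt2$. We generate the sample by drawing $n$ labels of atoms, independently of $(\mu,y)$.

\emph{Step 1: an accurate output estimates the averages of the $y_{ij}$.} Let $Y_j\in\reals^{m\times k}$ have columns $y_{1j},\dots,y_{kj}$, and let $M=\frac1{\ell\sqrt m}\sum_jY_j$. With $P_0$ the projector onto the first $k$ coordinates,
\[
C=\Gamma P_0+\Delta,\qquad\Delta=\frac\rho{2\ell}\sum_{j}\binom{I_k}{Y_j/\sqrt m}\binom{I_k}{Y_j/\sqrt m}^{\!\top}.
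\]
The lower left $m\times k$ block of $\Delta$ is $\Delta_{21}=\rho M/2$. Each $Y_j$ has independent uniform signs and $k\le m$, so $\bE\|Y_j\|^2=O(m)$ \cite[Theorem 4.4.5]{Ver18}. Hence $\|\Delta\|\le c_1\rho$ with probability at least $0.9$, for an absolute constant $c_1$ that does not depend on $\kappa$. For $\kappa\ge2c_1$, the eigengap is then at least $\Gamma-\|\Delta\|\ge\Gamma/2\ge\gamma$.

Next, $m\|M\|_F^2$ is a sum of $mk$ independent variables in $[0,1]$, each with mean at least $1/3$. For large $d$, Hoeffding's inequality gives $\|M\|_F^2\ge k/4$ with probability at least $0.9$. With probability at least $0.7$, both events hold and the output is accurate. Assume this is the case.

Let $R=P-P_0$. Lemma~\ref{lem:curv} for the matrix $\Gamma P_0$, together with the optimality of $P$ for $C$, gives $\frac\Gamma2\|R\|_F^2\le\ip{\Delta}{R}\le\sqrt{2k}\,\|\Delta\|\|R\|_F$. So $\|R\|_F\le3\sqrt k\,\|\Delta\|/\Gamma$. The lower left block of the identity $CP=PC$ reads $\Gamma P_{21}=\Delta_{21}+(\Delta R-R\Delta)_{21}$. Therefore
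\[
\|\Gamma P_{21}-\rho M/2\|_F\le6\sqrt k\,\|\Delta\|^2/\Gamma\le6c_1^2\sqrt k\,\rho/\kappa .
\]
Lemma~\ref{lem:curv} for $C$ gives $\Gamma\|\tP-P\|_F\le2\sqrt{\Gamma\eg}=2\sqrt k\,\rho/\kappa$. Define $\hat M$, for every output, by projecting each column of $(2\Gamma/\rho)\tP_{21}$ onto the unit ball. The columns of $M$ lie in that ball, so $\|\hat M-M\|_F\le(12c_1^2+4)\sqrt k/\kappa\le\sqrt k/4$. We conclude that the event $\mathcal G=\{\ip{\hat M}{M}\ge k/8\}$ has probability at least $0.7$.

\emph{Step 2: the estimate correlates with one atom.} Let $Z_{ij}=\ip{\hat M_i}{y_{ij}-\mu_i}$, where $\hat M_i$ is the $i$-th column. Given $y$, the output is independent of $\mu$. Laplace's rule of succession gives $\bE[\mu_i\mid y]=\frac1{\ell+2}\sum_jy_{ij}$. Hence
\[
\bE\Big[\sum_{i,j}Z_{ij}\,\Big|\,y,\hat M\Big]=\frac{2\ell\sqrt m}{\ell+2}\,\ip{\hat M}{M}.
\]
The event $\mathcal G$ is determined by $(y,\hat M)$. Integrating over it gives $\sum_{i,j}\bE|Z_{ij}|\ge k\sqrt m/20$. As $m\ge d/2$, some pair $(i,j)$ satisfies
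\begin{equation}\label{eq:corr}
\bE|Z_{ij}|\ge\frac{\sqrt m}{20\ell}\ge\frac{\sqrt\Lambda}{60}.
\end{equation}

\emph{Step 3: privacy limits this correlation.} Let $K$ be the number of sample points with label $(i,j)$, and put $\nu=2\ep n\rho/\ell$. As $K$ is binomial, $\bE e^{\ep K}\le e^\nu$. Replace these $K$ points by zero, and define $Z'$ like $Z_{ij}$ but from the output on the modified sample. Given $\mu$ and the labels, that output is independent of $y_{ij}$. So Hoeffding's inequality gives $\Pr[|Z'|>t\mid\text{labels}]\le2e^{-t^2/2}$.

Now fix $\mu$, $y$ and the labels. Applying the definition of privacy $K$ times gives $\Pr[|Z_{ij}|>t]\le e^{\ep K}(\Pr[|Z'|>t]+\dpr/\ep)$. Average first over $(\mu,y)$ and then over the labels to get
\[
\Pr[|Z_{ij}|>t]\le e^\nu\big(2e^{-t^2/2}+\dpr/\ep\big).
\]
Suppose $\nu\le\Lambda/2$. Then $e^\nu\dpr/\ep\le\sqrt{\dpr}/\ep\le1/d$. Since $|Z_{ij}|\le2\sqrt m$, integrating the tail gives
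\[
\bE|Z_{ij}|\le\sqrt{2\nu}+\int_{\sqrt{2\nu}}^\infty2e^{\nu-t^2/2}\,dt+\frac{2\sqrt m}{d}\le\sqrt{2\nu}+5 .
\]
The quantity $\Lambda\ge\min\{d,2\ln d\}$ is large when $d$ is large, so \eqref{eq:corr} forces $\nu=\Omega(\Lambda)$. The same conclusion is immediate if $\nu>\Lambda/2$. Finally, $n=\nu\ell/(2\ep\rho)$ and $\Lambda\ell\ge\sqrt{d\Lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For bounded $d$, the second claim of Lemma~\ref{lem:assouad} already gives the conclusion of Lemma~\ref{lem:finger}. So for every $d$ we have $n=\Omega\big(1/(k\rho^2)+\sqrt{d\Lambda}/(\ep\rho)\big)$. It remains to substitute $\rho=\Theta(\sqrt{g\eg/k})$.
\end{proof}

\section{Discussion}

We have shown that private PCA on the unit ball can be optimal in samples and nearly linear in time at once, under both notions of privacy. Unlike the method of \cite{GG17}, ours is not a post-processing step for an arbitrary PCA solver. Two of its parts do apply in a black-box way. By Lemmas~\ref{lem:noise} and~\ref{lem:lazy}, any method that accesses the data only through $J$ products with $\hC$ becomes private when run on $A$. This takes $O(dJ^2)$ extra time, and the noise does not grow with $J$. By Lemma~\ref{lem:exact}, any linear solver can replace the loop of Algorithm~\ref{alg:step} without affecting privacy.

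Some questions remain. We did not optimize constants or logarithms, and we did not analyze finite-precision arithmetic. Also, the term $1/\sqrt{kn}$ in $\tau$ costs nothing for the population risk, but it is not needed statistically if one only cares about the empirical risk of a fixed dataset. We do not know whether it can be removed in that setting while keeping nearly linear time.

\end{document}
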